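# Learning additive models online in constant time per trial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herbster showed that the online projection algorithm can be run with additive spline kernels in $O(\log t)$ time on trial $t$. We ask whether the time must grow at all if only the loss bounds of that algorithm are to be kept. First, we give a deterministic algorithm that keeps the total loss bound to within a factor $1+\delta$, predicts in constant time, and updates in constant amortized time. It applies to spline, Laplace, Matérn and Gaussian kernels in any fixed dimension, and to additive models built from them. Second, we obtain the local loss bounds at the same cost. Finally, we show that the realizability assumption of these bounds matters: for kernels of finite smoothness, regret $O(\sqrt\ell)$ over $\ell$ arbitrary trials requires $\Omega(\log\log\ell)$ memory accesses per trial.

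## Introduction

How much time per trial do the worst-case guarantees of a kernel learner require? Suppose that a function $u$ fits every example to within $\epsilon$, and that $K(x,x)\le R^2$. The projection algorithm of Herbster [13], later developed as passive-aggressive learning [7], then has total $\epsilon$-insensitive square loss at most $R^2\|u\|^2$, however long the sequence. A direct implementation spends $O(t)$ time on trial $t$. Herbster reduced this to $O(c\log t)$ for additive spline and Laplace kernels on $c$ coordinates, and asked whether Gaussian kernel sums can also be evaluated quickly.

Subsequent fast methods either fix a resolution or slow down as the horizon $\ell$ grows. Sparse encodings of additive models at a fixed resolution [17] cost $O(c)$ per trial, but their approximation error can be paid on every trial. Chaining and wavelet learners [11, 15, 16] need about $\log\ell$ operations per trial or more. The Gaussian kernel learner of [14] needs $\log^{2D}\ell$ in dimension $D$. These learners come with regret bounds, which grow with $\ell$. We know of no earlier algorithm that attains a horizon-free loss bound for additive spline models in $o(\log t)$ time per trial.

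In Part 1 we attain loss $(1+\delta)R^2\|u\|^2$ in constant amortized time per trial, without knowing $\|u\|$ or $\ell$. The leading term of the total running time is $O(c\ell)$, as for a linear model. The Gaussian kernel is included, so exact evaluation of its sums is not needed for learning. The main idea is to run the projection algorithm on very sparse features, for which its own loss bound is poor, and to use it as a separation oracle. A second-order method, invoked rarely, chooses where to restart it.

In Part 2 we show that no learner attains regret $O(\sqrt\ell)$ for the absolute loss in constant time. Hence the result of Part 1 could not have come from a still faster kernel. The two parts can be read independently.

## 1 Loss bounds in constant time

### 1.1 Preliminaries

On trial $t$ the learner receives a pattern $x_t$, predicts a real number $\hat y_t$, and is shown a nonempty closed interval $Y_t$. Its loss is
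$$L_t=\operatorname{dist}(\hat y_t,Y_t)^2 .$$
Taking $Y_t=[y_t-\epsilon,y_t+\epsilon]$ gives the $\epsilon$-insensitive square loss. Taking $Y_t=\{y:yy_t\ge1\}$ gives $L_t\ge1$ on every classification mistake. A function $u$ *fits* a set of trials if $u(x_t)\in Y_t$ on each of them.

A pattern is a tuple $x=(x^1,\dots,x^c)$ with $x^j\in[0,1]^D$, and the kernel is
$$K(x,\bar x)=\frac1c\sum_{j=1}^c k(x^j,\bar x^j).$$
Ordinary additive models have $D=1$. Let $R^2=\sup_xK(x,x)$. Scaling the kernel leaves $R\|u\|$ unchanged, so in the algorithms and proofs we take $R=1$. By [1], every $u\in\mathcal H_K$ can be written as $u(x)=\frac1c\sum_ju_j(x^j)$, with $u_j\in\mathcal H_k$ and $\|u\|^2=\frac1c\sum_j\|u_j\|^2$.

**Definition 1.** *The kernel $k$ is regular if $\mathcal H_k$ consists of continuous functions and embeds continuously in the Sobolev space $H^s([0,1]^D)$ for some $s>D/2$.*

Spline, Laplace, Matérn and Gaussian kernels are regular. Fix a regular $k$. Constants hidden by $O(\cdot)$ in this part depend only on $k$.

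Decreasing $s$ if necessary, assume that $s$ is not an integer and that $\beta=s-D/2<1$. Divide the unit cube into $N^D$ equal cubes. Let $P_N$ be the $L^2$ projection onto the functions that are polynomials of degree less than $s$ on each of them. Sobolev embedding and the fractional Bramble–Hilbert lemma [9] give a constant $\lambda$ such that, for all $f\in\mathcal H_k$,
$$
\begin{gathered}
|f(z)-f(z')|\le\lambda\|z-z'\|_\infty^\beta\|f\|,\\
\|f-P_Nf\|_{L^2}\le\lambda N^{-s}\|f\|,\qquad \|f-P_Nf\|_\infty\le\lambda N^{-\beta}\|f\|.
\end{gathered}\tag{1}
$$

We charge unit time for arithmetic, comparisons, square roots, evaluations of $k$, and access to a memory that is initially zero. The floor function is used only to locate a point in a grid of polynomial size.

### 1.2 Sparse features

We expand functions at several resolutions, as chaining methods do [11, 15], but we use only a constant number of them.

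**Lemma 1.** *There are positive integers $h,h'$, depending only on $s$ and $D$, with the following property. Put $g=5h+5$. For every integer $b\ge1$ there is an $n_*$ such that for each integer $n\ge\max(n_*,c)$ there is a finite-dimensional feature map $\phi$ satisfying:*

1. *$0<\|\phi(x)\|\le1$, and $\phi(x)$ has $O_b(c)$ nonzero entries, computable in time $O_b(c)$.*
2. *The coordinates form three groups: a head of dimension at most $n^h$, a body of dimension at most $n^{h'}$, and a tail.*
3. *For every $u$ with $\|u\|\le1$ there is a vector $v$ with $|u(x)-\langle v,\phi(x)\rangle|\le n^{-b-1}$ for all $x$, and*
$$\|v_{\rm head}\|\le n^h,\qquad\|v_{\rm body}\|\le n^{-1},\qquad\|v_{\rm tail}\|\le n^{-g}.$$

*Proof.* Set
$$m=\lceil(D/2+2)/\beta\rceil,\quad h=mD+2,\quad J_0=\lceil g/\beta\rceil,\quad h'=(m+J_0)D+2 .$$
Let $J=\max(J_0,\lceil(b+2)/\beta\rceil)$, and let $N_i=n^{m+i}$ for $0\le i\le J$.

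Let $p_1=1,p_2,\dots,p_q$ be an orthonormal basis in $L^2([0,1]^D)$ for the polynomials of degree less than $s$. Let $\pi_N(z)\in\mathbb R^{qN^D}$ have $q$ entries for each cube of the grid. The entries for the cube containing $z$ are the values of $p_1,\dots,p_q$ at the relative position of $z$ in that cube, and the others are zero. A piecewise polynomial $F$ equals $\langle[F]_N,\pi_N(\cdot)\rangle$ for a coefficient vector $[F]_N$ of norm $N^{D/2}\|F\|_{L^2}$.

Put $C^2=(J+1)\max_z\sum_lp_l(z)^2$ and $P_{N_{-1}}=0$, and define
$$\phi(x)=\frac1{C\sqrt c}\big(\pi_{N_i}(x^j)\big)_{i,j},\qquad v=\frac C{\sqrt c}\big([P_{N_i}u_j-P_{N_{i-1}}u_j]_{N_i}\big)_{i,j}.$$
The head is level $i=0$, the body is levels $1,\dots,J_0$, and the tail is the rest. Item 1 is immediate, and item 2 holds once $n\ge\max(c,J_0q)$.

The levels telescope, so $\langle v,\phi(x)\rangle=\frac1c\sum_jP_{N_J}u_j(x^j)$. By (1) this is within $\lambda n^{-b-2}$ of $u(x)$. Level $0$ of $v$ has norm at most $CN_0^{D/2}$. For $i\ge1$ the grids are nested, so $P_{N_i}u_j-P_{N_{i-1}}u_j=P_{N_i}(u_j-P_{N_{i-1}}u_j)$. Hence level $i$ has norm at most
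$$C\lambda N_i^{D/2}N_{i-1}^{-s}=C\lambda n^{D/2}N_{i-1}^{-\beta}\le C\lambda n^{-2-\beta(i-1)}.$$
Item 3 follows once $n\ge\max(C,\sqrt J\,C\lambda)$. ∎

### 1.3 Restarting the projection algorithm

With these features the usual loss bound is $\|v\|^2$, which is far too large because of the head. The head has low dimension, however. The next lemma shows that at a small enough margin it can be searched at no extra cost. The update and the determinant estimate come from the second-order Perceptron and the online Newton step [4, 12].

Consider $\mathbb R^{d}\times\mathbb R^{d'}$ and numbers $0<r\le B$ and $\omega>0$. Let $A_0$ be diagonal, with entries $a=r^2/(\omega B^2)$ on the first factor and $2/\omega$ on the second. Starting from $\bar w_1=0$, and given vectors $\theta_1,\theta_2,\dots$, put
$$A_i=A_{i-1}+\frac{\theta_i\theta_i^{\top}}{2B},\qquad \bar w_{i+1}=\bar w_i+A_i^{-1}\theta_i. \tag{2}$$

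**Lemma 2.** *Suppose $\omega\le r^4/(2d^2B^3)$. Let $\bar v=(v',v'')$ with $\|v'\|\le B$ and $\|v''\|\le r$. If $\|\theta_i\|\le1$ and $\langle\theta_i,\bar v-\bar w_i\rangle\ge\omega$ for $i=1,\dots,M$, then $M\le16r^2/\omega^2$.*

*Proof.* Write $\zeta_i=\langle\theta_i,\bar v-\bar w_i\rangle$ and $\Pi_i=(\bar v-\bar w_{i+1})^\top A_i(\bar v-\bar w_{i+1})$. Then $\Pi_0\le3r^2/\omega$, and expanding (2) gives
$$\Pi_i=\Pi_{i-1}+\frac{\zeta_i^2}{2B}-2\zeta_i+\theta_i^\top A_i^{-1}\theta_i. \tag{3}$$
We also have
$$\frac{\theta_i^\top A_i^{-1}\theta_i}{2B}=1-\frac{\det A_{i-1}}{\det A_i}\le\ln\frac{\det A_i}{\det A_{i-1}}.$$
Sum this over $i\le j$, and bound $\det A_j$ by the product of its diagonal entries. Use $\ln(1+x)\le\sqrt x$ on the first $d$ coordinates and $\ln(1+x)\le x$ on the others. With the hypothesis on $\omega$, this yields
$$\sum_{i\le j}\theta_i^\top A_i^{-1}\theta_i\le d\sqrt{\frac{2Bj}{a}}+\frac{j\omega}2\le r\sqrt j+\frac{j\omega}2\le\frac{r^2}\omega+\frac{3j\omega}4. \tag{4}$$

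We show by induction that $\Pi_j\le4r^2/\omega-j\omega/4$. Suppose this holds for all smaller indices. Since $A_{i-1}\succeq aI$, we get $\zeta_i^2\le\Pi_{i-1}/a\le4B^2$ for all $i\le j$. Therefore $\zeta_i^2/(2B)-2\zeta_i\le-\zeta_i\le-\omega$. Summing (3) and applying (4) proves the claim for $j$. The lemma follows from $\Pi_M\ge0$. ∎

The algorithm of Figure 1 obtains the vectors $\theta_i$ from short runs of the projection algorithm. Alternating a Perceptron-like phase with a change of metric, and extracting a valid inequality from a sequence of projections, both have precedents in linear programming [6, 8].

> **Parameters:** a size $n\ge\max(n_*,c,2)$, the map $\phi$ of Lemma 1, and $\omega=n^{-g}$. Update (2) acts on the head and body, with $B=n^h$ and $r=1/n$.
>
> **Phase $i=1,2,\dots$:** Set $w=\bar w_i$, with zero tail. On each trial:
>
> 1. Predict $\langle w,\phi(x_t)\rangle$.
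> 2. Let $Y'_t=Y_t+[-n^{-b-1},n^{-b-1}]$, and let $e'_t$ be the distance from the prediction to $Y'_t$.
> 3. Project $w$ onto $\{w':\langle w',\phi(x_t)\rangle\in Y'_t\}$.
>
> **End of phase:** The phase is complete once its sum of $(e'_t)^2$ reaches $4\omega^2$. Let $\Delta=w-\bar w_i$. Let $\theta_i$ be $\Delta/\|\Delta\|$ with its tail deleted, or zero if $\Delta=0$. Apply (2). If $i>16n^{2g-2}$, stop and report *overflow*.

**Fig. 1.** Restarted projection algorithm

**Lemma 3.** *Run the algorithm of Figure 1 for at most $n^b$ trials. Let $e_t$ be the distance from its prediction to $Y_t$.*

1. *If some $u$ with $\|u\|\le1$ fits these trials, there is no overflow.*
2. *On every sequence, $\sum_t\min(e_t,\omega)^2\le172/n^2$.*

*Proof.* For item 1, take $v$ from Lemma 1. It lies in every set onto which we project. Each step has length at least $e'_t$, because $\|\phi(x_t)\|\le1$. The Pythagorean inequality for projections [13, Theorem 1], summed over a complete phase, gives
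$$\|v-\bar w_i-\Delta\|^2\le\|v-\bar w_i\|^2-4\omega^2.$$
Thus $\Delta\ne0$, and
$$2\langle\Delta,v-\bar w_i\rangle\ge\|\Delta\|^2+4\omega^2\ge4\omega\|\Delta\|.$$
So $\Delta/\|\Delta\|$ has inner product at least $2\omega$ with $v-\bar w_i$. Deleting the tail changes this by at most $\|v_{\rm tail}\|\le\omega$. Since $\omega=n^{-5h-5}\le n^{-5h-4}/2$, Lemma 2 applies to the head and body of $v$. At most $16n^{2g-2}$ phases are therefore completed.

For item 2, at most $17n^{2g-2}$ phases contain a trial. Within a phase, all trials but the last contribute less than $4\omega^2$ in total to $\sum\min(e'_t,\omega)^2$, and the last contributes at most $\omega^2$. This sum is thus at most $85/n^2$ over the whole run. Since $e_t\le e'_t+n^{-b-1}$, the required sum is at most $170/n^2+2n^{b}n^{-2b-2}\le172/n^2$. ∎

### 1.4 The algorithm and its total loss bound

Lemma 3 controls only truncated errors. To control large errors we also keep an ordinary kernel hypothesis $f$. It is updated only when its error exceeds a tolerance, which happens rarely enough for us to tabulate it.

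Fix
$$m'=\lceil(g+3)/\beta\rceil,\qquad b=2g+2h+2h'+2m'D+3,$$
and an integer $n_0\ge\max(n_*,c,\lambda,21)$. When the current size is $n\ge n_0$, let $\tilde x$ be $x$ with each entry rounded down to a multiple of $n^{-m'}$. By (1),
$$|u(x)-u(\tilde x)|\le n^{-g-2}\|u\|\qquad\text{for all }u\in\mathcal H_K. \tag{5}$$
The algorithm is given in Figure 2. The number $G$ is a guess at $\|u\|$.

> **Initialization:** $f=0$ and $G=0$.
>
> **Stage:** Set $V=0$ and run *rounds* of sizes $n=n_0,2n_0,4n_0,\dots$. A round lasts $n^b$ trials unless the stage ends first. It uses a fresh copy of Figure 1 and the tolerance $\tau=Gn^{-g-1}$.
>
> **Prediction:** Let $p_t=f(\tilde x_t)$, and let $p'_t$ be $G$ times the prediction of the copy. Predict the point $\hat y_t$ of $[p_t-\tau,p_t+\tau]$ nearest to $p'_t$.
>
> **Update:**
>
> 1. Give $Y_t/G$ to the copy. (If $G=0$, the copy is not run and $p'_t=0$.)
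> 2. Let $p_t+\alpha$ be the point of $Y_t$ nearest to $p_t$. Put $\alpha_t=\alpha$ if $|\alpha|>\tau$, and $\alpha_t=0$ otherwise.
> 3. Add $\alpha_tK(\tilde x_t,\cdot)$ to $f$, and add $\alpha_t^2$ to $V$.
> 4. If $V>5G^2$ or the copy overflows, set $G=\max(2G,\sqrt V)$ and begin a new stage, keeping $f$.

**Fig. 2.** Constant-time algorithm for classification and regression

**Lemma 4.** *For any set $T$ of trials within one stage with guess $G$,*
$$\sum_{t\in T}L_t\le(1-1/n_0)^{-2}\sum_{t\in T}\alpha_t^2+230\,G^2/n_0^2. \tag{6}$$
*If $u(x_t)\in Y_t$ and the current size is $n$, then step 3 decreases $\|u-f\|^2$ by at least*
$$\alpha_t^2-2|\alpha_t|\,n^{-g-2}\|u\|. \tag{7}$$

*Proof.* Let $\hat e=\sqrt{L_t}$ and $e=\operatorname{dist}(p'_t,Y_t)$. The prediction lies between $p'_t$ and every point of $[p_t-\tau,p_t+\tau]$. That interval meets $Y_t$ if $\alpha_t=0$, and otherwise its centre is at distance $|\alpha_t|$ from $Y_t$. Distance to $Y_t$ is convex, so $\hat e\le\max(|\alpha_t|,e)$.

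If $\hat e\le n\tau$, it follows that $\hat e^2\le\alpha_t^2+\min(e,n\tau)^2$. If $\hat e>n\tau$, then $\operatorname{dist}(p_t,Y_t)\ge\hat e-\tau>\tau$, and so $|\alpha_t|\ge(1-1/n)\hat e$. In both cases
$$L_t\le(1-1/n_0)^{-2}\alpha_t^2+\min(e,Gn^{-g})^2.$$
By Lemma 3, the last term sums to at most $172G^2/n^2$ over a round. Summing over the sizes proves (6).

The decrease in $\|u-f\|^2$ equals $2\alpha_t(u(\tilde x_t)-p_t)-\alpha_t^2K(\tilde x_t,\tilde x_t)$. Now use $\alpha_t(u(x_t)-p_t)\ge\alpha_t^2$, inequality (5), and $R=1$. ∎

**Theorem 1.** *Let $k$ be regular and $\delta>0$. For a suitable $n_0=O(c+1/\delta)$, the algorithm of Figure 2 satisfies*
$$\sum_{t=1}^\ell L_t\le(1+\delta)R^2\|u\|^2$$
*for every $\ell$ and every $u\in\mathcal H_K$ that fits trials $1,\dots,\ell$.*

*Proof.* Put $U=\|u\|$. Let these trials occupy $\nu$ stages, with guesses $G_i$ and final values $V_i$ of $V$. Put $Q=\sum_iV_i=\sum_t\alpha_t^2$ and $W=\max(2U,\sqrt Q)$.

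If stage $i$ ends with $V_i>5G_i^2$, then $G_{i+1}=\sqrt{V_i}$. If it ends by overflow, then $G_i<U$, by Lemma 3 applied to $u/G_i$. So every guess is at most $W$. The guesses at least double, and $\sqrt{V_i}\le G_{i+1}$ for $i<\nu$. Hence
$$\sum_i\sqrt{V_i}\le3W,\qquad\sum_iG_i^2\le\tfrac43W^2. \tag{8}$$

A round of size $n$ has at most $5n^{2g+2}+1\le6n^{2g+2}$ nonzero values $\alpha_t$, since each exceeds $\tau$ in magnitude and the stage ends once $V>5G^2$. By Cauchy–Schwarz, such a round in stage $i$ has $\sum|\alpha_t|n^{-g-2}\le\sqrt{6V_i}/n$. Over the whole stage this sum is at most $5\sqrt{V_i}/n_0$. Summing (7) over all trials and using (8) gives
$$Q\le U^2+30\,UW/n_0 .$$
If $\sqrt Q>2U$, this implies $Q\le Q/4+15Q/n_0<Q$, which is impossible. Therefore $W=2U$ and $Q\le(1+60/n_0)U^2$. By (6) and (8),
$$\sum_tL_t\le\left(\frac{1+60/n_0}{(1-1/n_0)^2}+\frac{1230}{n_0^2}\right)U^2 .$$
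The factor is $1+O(1/n_0)$. ∎

This recovers the classification and regression bounds of [13, Theorems 2 and 3] for the zero start vector, up to the factor $1+\delta$. Here $R$ is a supremum over the domain, whereas in [13] it is a maximum over the observed patterns.

### 1.5 Local loss bounds

A local bound applies to every realizable segment of an arbitrary sequence. Following [13], fix a radius $\gamma>0$. The *constrained* version of Figure 2 uses $G=\gamma$ in every stage, and after step 3 it projects $f$ onto the ball $\|f\|\le\gamma$.

**Theorem 2.** *Let $k$ be regular and $\delta>0$. For a suitable $n_0=O(c+1/\delta)$, the constrained algorithm satisfies*
$$\sum_{t\in T}L_t\le(1+\delta)R^2(\gamma+\|u\|)^2$$
*for every segment $T$ of consecutive trials and every $u$ with $\|u\|\le\gamma$ that fits $T$.*

*Proof.* A nonzero $\alpha_t$ exceeds $\gamma n^{-g-1}$ in magnitude, so (7) is at least $(1-2/n_0)\alpha_t^2$. Projection onto the ball does not increase $\|u-f\|$, and $\|u-f\|\le\gamma+\|u\|$ at the start of $T$. Hence
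$$\sum_{t\in T}\alpha_t^2\le\frac{(\gamma+\|u\|)^2}{1-2/n_0}\le5\gamma^2 .$$
By this inequality and Lemma 3, no stage can both begin and end within $T$. Thus $T$ meets at most two stages. Applying (6) to each gives the bound with a factor $1+O(1/n_0)$. ∎

### 1.6 Computational issues

**Theorem 3.** *On every sequence, both algorithms predict in worst-case time $O(c)$. The first $\ell$ trials take total time*
$$O\big(c\ell+(c+1/\delta)^b\,\nu\big),$$
*where $\nu\le\ell$ is the number of stages. For fixed $k$, $c$ and $\delta$, the amortized time per trial is thus bounded by a constant independent of the data.*

*Proof.* We show that a round of size $n$ costs $O(c)$ per trial plus an overhead of $O(n^b)$.

In Figure 1, store $w$ as an array and keep a list of the tail entries that have been changed. A prediction or a projection costs $O(c)$. At the end of a phase or round, the list lets us compute the norm of the tail and erase it, at a cost of $O(c)$ per trial. Maintaining $A_i^{-1}$ by rank-one updates, the remaining work is $O((n^h+n^{h'})^2)$ per phase. There are $O(n^{2g})$ phases.

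Next consider $f$, which we store one block $x^j$ at a time. For each size $n$ that has occurred, keep two arrays on the grid of mesh $n^{-m'}$:

- the total coefficient placed at each grid point by rounds of size exactly $n$;
- the value at each grid point of the sum of all terms added in rounds of size at least $n$.

Both arrays are zero when a size first occurs. Before a round of size $n$, tabulate on its grid the terms added at smaller sizes, using their coefficient arrays. This costs $O(cn^{2m'D})$, and the table remains valid throughout the round. Then $f(\tilde x_t)$ takes $2c$ lookups.

A nonzero $\alpha_t$ changes only arrays of sizes at most $n$, at cost $O(cn^{m'D})$. There are at most $6n^{2g+2}$ such updates. For the constrained version, maintain $\|f\|^2$ and a common scale factor as in [13, Section 2.5].

Since $c\le n$, all these overheads are $O(n^b)$. A round of size $n>n_0$ follows a round of $(n/2)^b$ trials, to which we charge its overhead. Each stage has one round of size $n_0$. ∎

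The number of stages is often far below $\ell$. In Theorem 1 the nonzero guesses at least double and stay below $2R\|u\|$. Hence $\nu\le3+\log_2(R\|u\|/e_*)$, where $e_*^2$ is the first nonzero loss. In Theorem 2, $\nu$ is at most the number of segments in any partition of the sequence into segments fitted by functions of norm at most $\gamma$. The exponent $b$ is large, and we do not claim that the algorithm is practical as it stands.

## 2 A lower bound without realizability

### 2.1 Preliminaries

Notation in this part is independent of Part 1. Fix an integer $s\ge1$ and a number $0<r\le1$. Let $\mathcal H$ consist of the functions $f\in H^s[0,1]$ with $f(0)=\dots=f^{(s-1)}(0)=0$, normed by $\|f\|=\|f^{(s)}\|_{L^2}/r$. Then $\|f\|_\infty\le\|f\|$, so evaluation at $x$ is represented by a vector $k_x$ of norm at most one.

For suitable $s$ and $r$, the unit ball of $\mathcal H$ lies in the unit ball of any given spline, Laplace or Matérn model, as a set of functions of one attribute. A lower bound for $\mathcal H$ therefore applies to all of these.

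Outcomes are now $y_t\in\{-1,1\}$, and the *regret* is
$$\sum_{t=1}^\ell|y_t-\hat y_t|-\min_{\|u\|\le1}\sum_{t=1}^\ell|y_t-u(x_t)|.$$

Lower bounds such as those of [5] count kernel evaluations. We count memory accesses, so the learner need not use a kernel at all. Its memory consists of cells with $w$-bit addresses and $w$-bit contents. A *probe* is a read or a write, and all other computation is free. The learner may freely consult a finite random seed. Only the memory and the seed persist between trials.

The adversary sees the predictions but not the memory or the seed. It may choose $y_t$ after seeing $\hat y_t$.

Suppose that against every adversary the expected number of probes is at most $q\ell$ and the expected regret is at most $\mathcal R=\sqrt{Z\ell}$, where $q,Z\ge1$ and $\ell\ge4$. At the price of tripling $q$, assume that $q$ is an integer and that every trial makes a probe. Clipping predictions to $[-1,1]$ does not increase the regret, so assume they are clipped.

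We use only patterns in $X=\{0,1/M,\dots,1-1/M\}$, where $M$ is the least power of two with $M\ge\ell$. A *history* is a possible sequence of triples $(x_t,\hat y_t,y_t)$. A *strategy* is a deterministic adversary that may stop early. There are finitely many of each. Expectations after a history are conditional on that history.

For a block $g$ of consecutive trials, let $n(g)$ be its length and $C(g)$ its number of probes. Put
$$\theta(g)=\sum_{t\in g}y_tk_{x_t},\qquad S(g)=\sum_{t\in g}y_t\hat y_t .$$
The regret on one trial against a function $u$ with $\|u\|\le1$ is $y_t(u(x_t)-\hat y_t)$. So every strategy of at most $\ell$ trials satisfies
$$\mathbb E[\|\theta\|-S]\le\mathcal R,\qquad\mathbb E\,C\le q\ell. \tag{9}$$
Indeed, when the strategy stops we can fix a unit vector $u$ with $\langle u,\theta\rangle=\|\theta\|$, and finish the sequence with outcomes that make $y_t(u(x_t)-\hat y_t)\ge0$.

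### 2.2 Anchored histories

A total regret bound says nothing directly about short segments. We show that it nevertheless forces a local guarantee at certain moments. The method is a perturbed maximization, in the spirit of the variational principle of [3].

Put $\rho=4\mathcal R/\ell$, $\eta_0=1/(8\mathcal R)$ and $\mu_0=\mathcal R/(q\ell)$. Define
$$\Phi_{u,\eta,\mu}(g)=\langle u,\theta(g)\rangle+\frac\eta2\|\theta(g)\|^2-S(g)+\mu C(g)-\rho\,n(g).$$
For consecutive blocks $g$ and $g'$,
$$\Phi_{u,\eta,\mu}(gg')=\Phi_{u,\eta,\mu}(g)+\Phi_{u+\eta\theta(g),\eta,\mu}(g'). \tag{10}$$

**Definition 2.** *Given a deadline $t^*$, a history is anchored at $(u,\eta,\mu)$ if, for every strategy that continues it and stops by trial $t^*$, the added block $g$ has $\mathbb E\,\Phi_{u,\eta,\mu}(g)\le0$.*

**Lemma 5.** *Some history $h$ of length at most $\ell/2$ is anchored at $(\eta_0\theta(h),\eta_0,\mu_0)$, with deadline $n(h)+\lfloor\sqrt\ell\rfloor$.*

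*Proof.* Maximize $\mathbb E\,\Phi_{0,\eta_0,\mu_0}$ over strategies of at most $\ell$ trials that always stop with $\|\theta\|\le8\mathcal R$. Stopping at once gives zero. These strategies have $\frac{\eta_0}2\|\theta\|^2\le\frac12\|\theta\|$, so by (9) the maximizer satisfies
$$0\le2\mathcal R-\mathbb E\big[\tfrac12\|\theta\|+\rho n\big].$$
One of its terminal histories $h$ therefore has $\|\theta(h)\|\le4\mathcal R$ and $n(h)\le\ell/2$. Any continuation of $h$ by at most $\sqrt\ell$ trials respects both restrictions. By (10) and optimality, $h$ is anchored. ∎

We keep this deadline from now on. The next lemma says that the adversary can move the anchor quickly.

**Lemma 6.** *Let $h$ be anchored at $(u,\eta,\mu)$. Let $F\in\mathcal H$, $0<\eta'\le\eta/2$ and $\mu'<\mu$. Some strategy continues $h$ by a block $g$, within the deadline, so that $hg$ is always anchored at $(u+F+\eta'\theta(g),\eta',\mu')$, and*
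$$\mathbb E\|\theta(g)\|\le\frac{4\|F\|}\eta,\qquad\mathbb E\,C(g)\le\frac{\|F\|^2}{\eta(\mu-\mu')}.$$

*Proof.* Take a strategy maximizing $\mathbb E\,\Phi_{u+F,\eta',\mu'}$ within the deadline. Its terminal histories are anchored as stated, by (10). Its value is nonnegative, while its value for $\Phi_{u,\eta,\mu}$ is nonpositive. Subtract the two and apply Jensen's inequality. With $m=\mathbb E\|\theta(g)\|$, we obtain
$$(\mu-\mu')\,\mathbb E\,C(g)\le\|F\|m-\frac\eta4m^2 .$$
The right side is thus nonnegative, and it is at most $\|F\|^2/\eta$. Both bounds follow. ∎

### 2.3 Time versus regret

We combine these lemmas with the chronogram method of Fredman and Saks [10]. We use two standard facts.

- There is a constant $E=E(s,r)$ such that the ball of radius $\varrho$ in $\mathcal H$ has an $\varepsilon$-net in the supremum norm with at most $\exp(E(\varrho/\varepsilon)^{1/s})$ elements [2].
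- For a finite set $\mathcal M\subset[-1,1]^N$ and a uniform $\sigma\in\{-1,1\}^N$, we have $\mathbb E\max_{z\in\mathcal M}\langle\sigma,z\rangle\le\sqrt{2N\ln|\mathcal M|}$ [18].

**Theorem 4.** *There is a constant $\Lambda=\Lambda(s,r)$ with the following property. If a learner makes at most $q\ell$ probes in expectation and has expected regret at most $\sqrt{Z\ell}$ against every adversary, where $q,Z\ge1$, then*
$$\log\ell\le\Lambda^q\log(2Zw).$$
*In particular, if $Z$ and $w$ are polylogarithmic in $\ell$, then $q=\Omega(\log\log\ell)$.*

*Proof.* Let $\psi$ be smooth, supported in $(0,1)$, and equal to one on $[1/4,3/4]$. Put $A=\|\psi\|\ge1$. Choose $\chi\in(0,1/2]$ with $E\cdot(800\chi A)^{1/s}\le1/100$. Let $J=81q$, and let $B$ be the least power of two with
$$B\ge10^4A^2ZwqJ\chi^{-J}.$$
Put $N_0=B$ and $N_k=N_{k-1}^{2s+6}$. Since $\log B=\log(Zw)+O(q)$, it suffices to prove $N_{J+1}>\sqrt\ell$. Suppose otherwise.

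*The epochs.* Condition on the history of Lemma 5, and call its anchor function $u_J$. Run epochs $k=J,J-1,\dots,1$, in that order. In epoch $k$, draw independent uniform signs $\sigma_{k,i}$ and apply Lemma 6 with
$$F_k(x)=\rho N_k\sum_{i=0}^{N_k-1}\sigma_{k,i}\,\psi(N_kx-i),\qquad\|F_k\|=A\rho N_k^{s+1}.$$
In each epoch, multiply $\eta$ by $\chi$ and lower $\mu$ by $\mu_0/(2J)$. The anchor function becomes
$$u_{k-1}=u_k+F_k+e_k,\qquad\text{where }\mathbb E\|e_k\|\le4\chi\|F_k\|.$$
The number $C_k$ of probes in epoch $k$ satisfies
$$\mathbb E\,C_k\le256A^2ZqJ\chi^{-J}N_k^{2s+2}\le BN_k^{2s+2}.$$
Since $J\le B\le N_{k-1}$, it follows that
$$\sum_{j<k}\mathbb E\,C_j\le N_{k-1}^{2s+4}\le N_k/B^2\qquad(1\le k\le J+1). \tag{11}$$

*The test trial.* After the epochs, present a uniform $x\in X$. Let $\hat y$ be the prediction and $C'$ the number of probes made before it. Let $\mathcal O$ be the event that this trial falls within the deadline. Apply Definition 2 to the one-trial strategy whose outcome is the sign of $u_0(x)-\hat y$. This gives
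$$\mathbb E\Big[1_{\mathcal O}\Big(|u_0(x)-\hat y|+\frac{\mu_0}2C'\Big)\Big]\le\rho. \tag{12}$$

A cell *belongs to epoch $k$* if its last write before the test trial occurred in that epoch. Let $\mathcal E_k$ be the event that $\mathcal O$ holds and the prediction probes such a cell. Each cell belongs to at most one epoch, so (12) gives $\sum_k\Pr(\mathcal E_k)\le2\rho/\mu_0=8q$. We show that $\Pr(\mathcal E_k)\ge1/10$ for every $k$, which contradicts $J=81q$.

Fix $k$, and write $N=N_k$ and $a=\rho N$. By Markov's inequality, each of the following events has probability at most $1/50$.

1. $\mathcal O$ fails. Use (11) with index $J+1$, and the fact that every trial makes a probe.
2. The epochs after epoch $k$ make more than $N/(400w)$ probes. Use (11).
3. $\|e_k\|>200\chi\|F_k\|$.
4. $\|u_0-u_{k-1}\|>a/4$. This norm has mean at most $3JA\rho N_{k-1}^{s+1}$.
5. $\mathcal O$ holds and $|u_0(x)-\hat y|>a/4$. Use (12).

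*Guessing the signs.* Fix an $(a/4)$-net, in the supremum norm, for the ball of radius $200\chi AaN^s$. By the choice of $\chi$, it needs at most $e^{N/100}$ elements. A *message* consists of an element $\tilde e$ of this net and a list of at most $N/(400w)$ address–content pairs. There are at most $e^{N/50}$ messages.

A message defines a guess at every $x\in X$, as follows. Take the memory as it was before epoch $k$, overwrite the listed cells, and compute the learner's prediction $\tilde y(x)$. The guess is the sign of $\tilde y(x)-u_k(x)-\tilde e(x)$, with ties resolved as $+1$. Given the seed and the signs of the preceding epochs, this family of guesses is fixed, and the signs $\sigma_{k,i}$ are still uniform.

Call $x$ *central in interval $i$* if $Nx-i\in[1/4,3/4)$. Since $4N$ divides $M$, half the points of $X$ are central, equally many in each interval. Averaging a message's guesses over the central points of each interval gives a vector in $[-1,1]^N$. By the second standard fact, the best such vector has expected inner product at most $N/5$ with the signs. So however a message is selected before $x$ is drawn, the probability that $x$ is central in some interval $i$ and the guess differs from $\sigma_{k,i}$ is at least $\frac12\cdot\frac25=\frac15$.

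When events 2 and 3 do not occur, select the message that lists the final contents of all cells written after epoch $k$ and has $\|\tilde e-e_k\|_\infty\le a/4$. Otherwise select any message. In the first case the reconstructed memory is correct outside the cells belonging to epoch $k$.

Suppose that none of the five events occurs and that $\mathcal E_k$ does not occur. Then $\tilde y(x)=\hat y$. If $x$ is central in interval $i$, we have
$$\hat y-u_k(x)-\tilde e(x)=a\sigma_{k,i}+(e_k-\tilde e)(x)+(u_0-u_{k-1})(x)+(\hat y-u_0(x)).$$
Each of the last three terms has magnitude at most $a/4$, so the guess is correct. Therefore $1/5\le5/50+\Pr(\mathcal E_k)$, as required. ∎

Subgradient descent with any bounded kernel has regret $O(\sqrt\ell)$ [19], and it only has to update and evaluate sums $\sum_i\pm K(x_i,x)$. By Theorem 4, no bounded kernel whose space contains $\mathcal H$ supports these operations with a constant number of probes of polylogarithmic width. Improving the kernel or its data structure in the manner of [13] therefore cannot give constant time, although Part 1 attains the loss bounds of [13] in constant amortized time.

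Theorem 4 makes no claim about randomized learners facing a sequence fixed in advance. We also leave open whether the update time in Theorem 3 can be made constant in the worst case.
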